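# A Scaling Law for Peer-Grading with a $t$-wise Independent Comparator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shah et al. showed that peer-grading alone mis-grades a constant fraction of a large course. They also showed that this fraction vanishes if the $d$ submissions form clusters of size of order $\log d$ and a program can compare pairs of submissions slightly better than chance. This guarantee assumes that all of the comparator's errors are mutually independent. We determine how much of it survives when the errors are only $t$-wise independent, for any fixed $t\ge2$.

We consider pass/fail grades, equal clusters of size $K\to\infty$, independent peer-grading errors and a constant workload per student. In the worst case over comparators, the mis-graded fraction can be made to vanish if and only if $K/d^{1/(\lfloor t/2\rfloor+1)}\to\infty$. For even $t$ and $K=o(d^{1/(t/2+1)})$, there is a comparator with which no algorithm asymptotically improves on peer-grading alone.

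The matching algorithm takes exponential time and uses one peer-grade per student. It chooses clusters and grades jointly. For $t=2$ and for $t\ge8$, we give random instances on which it succeeds while every method that first forms $o(d)$ groups from the comparator alone, and gives each group one grade, does no better than guessing.

## INTRODUCTION

We study the hybrid approach to grading proposed by Shah et al. [11]. A program groups similar submissions, and the peer-grades within each group are pooled. The program relies on a *comparator*, which reports whether two submissions belong to the same cluster and is right with probability at least $\frac12+\epsilon$. Using a result of Chen and Xu [4], Shah et al. conclude that equal clusters of size $O(\log d)$ suffice for vanishing error [11, Theorems 2 and 3].

That conclusion requires the $\binom d2$ errors of the comparator to be mutually independent. This is a strong demand on a program that inspects each submission many times. We ask how far it can be relaxed. Our relaxation is the standard one: any $t$ of the errors are independent, and nothing else is assumed about their joint law.

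Our main result is a lower bound. With $t$-wise independence for any fixed $t$, the clusters must be polynomially large, whatever the algorithm and however adaptively it assigns graders. Our second result is an algorithm that matches this bound, with no logarithmic gap.

| Comparator errors | Cluster size for vanishing error |
|---|---|
| 2- or 3-wise independent | $K\gg d^{1/2}$, necessary and sufficient |
| 4- or 5-wise independent | $K\gg d^{1/3}$, necessary and sufficient |
| $2r$- or $(2r+1)$-wise independent | $K\gg d^{1/(r+1)}$, necessary and sufficient |
| mutually independent [11] | $K\ge C\log d$, sufficient |

Earlier work gives recovery thresholds for hidden clusters and graphs under mutually independent noise [4, 5, 7], including with some labels revealed [6]. Alon and Nussboim [1] study which properties of random graphs survive limited independence, but do not consider recovery. We know of no earlier threshold for combining noisy labels with comparisons of limited independence.

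Several ideas in our proofs come from elsewhere. The exponent reflects the fact that $K$ bits that are $t$-wise independent can all equal one with probability of order $K^{-\lfloor t/2\rfloor}$; see Peled, Yadin and Yehudayoff [10]. Steinhardt [12] used overlapping cliques to prove a lower bound in a semi-random model. We pass from approximate to exact independence by the duality argument of O'Donnell and Zhao [9]. Our algorithm is a minimum-complexity estimator in the sense of Barron and Cover [2]. It follows the plan of Charikar, Steinhardt and Valiant [3], in which unreliable data produce a list and other data select from it. The main new ingredient is a way to hide the cluster memberships of many submissions at once while keeping the whole comparison matrix $t$-wise independent.

## SCALING ANALYSIS UNDER LIMITED INDEPENDENCE

There are $d$ submissions in $\Delta$ clusters, described by an unknown map $\sigma:[d]\to[\Delta]$. Cluster $c$ has a grade $z_c\in\{0,1\}$, and the true grade of submission $i$ is $y_i=z_{\sigma(i)}$.

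For every pair $e$ of submissions, the algorithm sees a bit $A_e$, where $A_e=1$ means "same cluster". We call the law of $A$ a *$t$-wise comparator* if, given $(\sigma,z)$, each bit is wrong with probability at most $\frac12-\epsilon$ and any $t$ of these errors are independent.

Each student grades at most $k$ submissions. Each peer-grade is wrong with probability $q$, independently of everything else. The algorithm may assign graders adaptively after seeing $A$. The parameters $t\ge2$, $k\ge1$ and $\epsilon,q\in(0,\frac12)$ do not depend on $d$. Throughout, $r=\lfloor t/2\rfloor$.

Our benchmark is peer-grading without a comparator. Let $e^*(x)$ be the infimum of the error probability over randomized sequential tests of one uniformly random grade that use at most $x$ peer-grades on average. This function is convex and non-increasing. After $n$ peer-grades the posterior error is at least $\frac12(q/(1-q))^n$, so Jensen's inequality gives $e^*(x)>0$.

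Peer-grading alone attains error $e^*(k)+o(1)$. To see this, take a nearly optimal symmetric test of bounded length that uses slightly fewer than $k$ grades on average, and run it on every submission. The law of large numbers keeps the total within budget.

**THEOREM 1.** *Suppose all clusters have size $K=d/\Delta$, where $K\to\infty$.*

*(a) For every $M$ there is a constant $c_0=c_0(M,t,\epsilon,k,q)>0$ with the following property. If $K\le Md^{1/(r+1)}$ and $d$ is large, then for every algorithm there are clusters, grades and a $t$-wise comparator for which the expected fraction of mis-graded students is at least $c_0$.*

*(b) If $t$ is even and $K=o(d^{1/(r+1)})$, then $c_0$ can be replaced by $e^*(k)-o(1)$.*

Part (b) says that below the threshold, $\binom d2$ comparisons can be worth nothing, although each is better than chance and any $t$ of them are independent. The comparator we construct does not depend on the grades, and it errs with probability exactly $\frac12-\epsilon$ on every pair. The bound holds even if the algorithm knows how the comparator is generated.

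The exponent has a simple explanation. A $t$-wise comparator can make a submission look like a member of a given wrong cluster with probability about $K^{-r}$. Such false memberships become common when $\Delta\gtrsim K^r$, that is, when $K^{r+1}\lesssim d$.

The difficulty is that false members must also resemble each other, since otherwise they are easily exposed. This creates correlations across the whole matrix. These must be cancelled without revealing which members are true.

## REACHING THE BARRIER VIA JOINT CLUSTERING AND GRADING

### Choosing clusters and grades together

Algorithm 1 uses the comparator only to assign a weight to each possible clustering. The peer-grades then choose among the clusterings of high weight.

**Algorithm 1** Joint clustering and grading, given $K$, $\Delta$ and $q$

- Give each submission $i$ an independent uniform time $x_i\in[0,1]$.
- For each map $s:[d]\to[\Delta]$ and each $i$, form a list $\mathcal L_i(s)$ of clusters. Include $c$ if $A_{ij}=1$ for at least half of the $j$ with $x_j<x_i$ and $s(j)=c$, or if there is no such $j$.
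- Compute the following weight, reading $0/0$ as $0$:
$$Q(s)=\prod_{i=1}^d\left[\Big(1-\frac1K\Big)\frac{\mathbf 1\{s(i)\in\mathcal L_i(s)\}}{|\mathcal L_i(s)|}+\frac1{K\Delta}\right].$$
- Have student $i$ grade submission $i+1$, cyclically. Let $\ell(y')$ be the likelihood of these peer-grades when the true grades are $y'$.
- Maximize $Q(s)^2\,\ell(w\circ s)$ over all $s$ and all $w\in\{0,1\}^\Delta$. Output the grades $w\circ s$.

**THEOREM 2.** *Suppose there are $\Delta$ clusters, each of size at least $K\ge2$, and $\kappa:=K^r/\Delta\ge1$. For all cluster grades and every $t$-wise comparator, the expected fraction of students mis-graded by Algorithm 1 is at most*
$$C\left(\kappa^{-1/(2r)}+\frac{\log^2K}{K}\right),$$
*where $C$ depends only on $t,\epsilon,q$.*

For equal clusters, $\kappa=K^{r+1}/d$. Theorems 1 and 2 therefore show that, when $K\to\infty$, the minimax error vanishes if and only if $K/d^{1/(r+1)}\to\infty$. The algorithm does not need to know $t$ or $\epsilon$.

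### Clustering first

The pipeline of [11, Algorithm 1] fixes its clusters before it collects any peer-grades. The following example shows that this order can be costly.

**THEOREM 3.** *Let each submission choose one of $\Delta$ clusters uniformly and independently, and let the cluster grades be independent fair bits. Fix $a>0$. Assume that either $t=2$ and $\Delta\ge d^a$, or $t\ge3$ and $\Delta\ge d^{3/4+a}$.*

*Then there is a $t$-wise comparator with the following property. Any method that forms $o(d)$ groups from $A$ alone, and then gives one grade to each group by any means, mis-grades an expected fraction of at least $\frac12-o(1)$.*

To compare the two orders, let $d/\Delta=d^{s}$, where $\frac12<s<1$ if $t=2$, and $\frac1{r+1}<s<\frac14$ if $t\ge8$. With probability $1-o(1)$, every cluster has size at least $d/(2\Delta)$. Algorithm 1 then has vanishing error, while clustering first does no better than guessing.

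**REMARK 1.** *We do not claim that the ranges in Theorem 3 are optimal, and it gives no separation for $3\le t\le7$. For odd $t$, we prove the threshold but not the conclusion of Theorem 1(b).*

## CONCLUSIONS

Under $t$-wise independent comparisons, the critical cluster size for hybrid grading is $d^{1/(\lfloor t/2\rfloor+1)}$. The logarithmic guarantee of [11] therefore cannot be extended to any fixed order of independence. For even $t$, the minimax error moves from that of plain peer-grading to zero across this scale. Our results are statistical. They leave open what polynomial-time algorithms can achieve, and what happens when $t$ grows with $d$.

## APPENDIX: PROOFS

The letter $C$ denotes constants that depend only on $t$, $\epsilon$ and $q$. A *cross pair* is a pair of submissions from different clusters. We regard a set of pairs as a graph without isolated vertices.

Given $\sigma$, put $p_e=\frac12-\epsilon$ for cross pairs and $p_e=\frac12+\epsilon$ for the other pairs. Let $\mu_0$ be the product law with these means. The functions
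$$\chi_S=\prod_{e\in S}\frac{A_e-p_e}{\sqrt{1/4-\epsilon^2}}$$
form an orthonormal basis under $\mu_0$. A law under which $\mathbb E\chi_S=0$ for all $1\le|S|\le t$ is a $t$-wise comparator. The following lemma adapts the argument of [9] to biased bits.

**LEMMA 1.** *Let $\nu$ be a law with $\sum_{1\le|S|\le t}(\mathbb E_\nu\chi_S)^2\le w^2$. Then there is a law $\mu\ge\nu/(1+Cw)$ with $\mathbb E_\mu\chi_S=0$ for all $1\le|S|\le t$.*

*Proof.* By hypercontractivity [8, Chapter 10], every polynomial $f$ of degree at most $t$ satisfies $\|f\|_2\le C\|f\|_1$ under $\mu_0$. For such $f$,
$$|\mathbb E_\nu f-\mathbb E_{\mu_0}f|\le w\|f\|_2\le\gamma\|f\|_1,\qquad\text{where }\gamma=Cw.$$
By the Hahn–Banach theorem, there is a function $g$ with $|g|\le\gamma$ and $\mathbb E_\nu f-\mathbb E_{\mu_0}f=\mathbb E_{\mu_0}[gf]$ for all these $f$. The measure $\mu=(\nu+(\gamma-g)\mu_0)/(1+\gamma)$ is nonnegative and agrees with $\mu_0$ on all such $f$. □

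### PROOF OF THEOREM 1.

We give each submission several apparent clusters and generate $A$ without using which one is true. We design the remaining comparisons so that the largest correlations cancel, and remove the others with Lemma 1. We then show that peer-grades cannot resolve the ambiguity.

Until Step 7, assume that $t=2r$. In both parts of the theorem, $\kappa=K^r/\Delta$ is bounded and $\Delta=\Omega(\sqrt d)$. Let $0<\lambda\le\log d$ be a parameter, and put
$$\eta=\lambda/\Delta,\qquad\theta=\lambda(1+\lambda)^{3r}\kappa.$$
We assume that $d$ is large, so that $\eta\le\frac12$. We also assume that $\theta\le\theta_0$, for a small constant $\theta_0=\theta_0(t,\epsilon)\le1$.

**Step 1: The construction.** This step is defined for every map $\sigma$, whether or not its clusters are equal.

Give each submission $i$ a *role* in each cluster $c$. If $c=\sigma(i)$, the role is *candidate*. Otherwise it is chosen independently: *candidate* with probability $\eta/4$, *helper* with probability $3\eta/4$, and *outsider* with probability $1-\eta$.

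Let $D$ be the table of roles, and let $U_c$ be the set of candidates and helpers of $c$. Put
$$L_i=|\{c:i\in U_c\}|,\qquad B_c=\sum_{i\in U_c}L_i^2,$$
and define
$$\psi_0=-1,\qquad\psi_1=-\tfrac13,\qquad\psi_2=-\tfrac7{27},\qquad\psi_h=0\ \text{ for }h\ge3.$$

**LEMMA 2.** *There is a constant $C_0=C_0(t)$ such that, for every $D$ and $c$, some random vector $(R_i)_{i\in U_c}$ satisfies $|R_i|\le C_0\eta^{1/t}\sqrt{B_c}/L_i$ and*
$$\mathbb E\prod_{i\in T}R_i=\frac{\eta}{1-\eta}\,\psi_{h(T)}\qquad\text{for all }T\subseteq U_c\text{ with }1\le|T|\le t.$$
*Here $h(T)$ is the number of helpers in $T$.*

*Proof.* We use classical complex Riesz products. Let $u_i=L_i/\sqrt{B_c}$, so that $\sum u_i^2=1$. Let $b=C_0\eta^{1/t}$, where $C_0\ge1$. For $0\le a,h\le t$, define
$$w_{a,h}=\begin{cases}\frac{\eta}{1-\eta}\psi_h\,b^{-(a+h)}&\text{if }1\le a+h\le t,\\0&\text{otherwise.}\end{cases}$$
Then $|w_{a,h}|\le2/C_0$.

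Write $\iota=\sqrt{-1}$. The matrix $((\iota m)^a)_{0\le a,m\le t}$ is an invertible Vandermonde matrix. Hence there are complex numbers $\alpha_{mn}$ with
$$\sum_{m,n=0}^t\alpha_{mn}(\iota m)^a(\iota n)^h=w_{a,h}\quad(0\le a,h\le t),\qquad\sum_{m,n}|\alpha_{mn}|\le C_1/C_0,$$
where $C_1$ depends only on $t$. For $\xi\in\{-1,1\}^{U_c}$, put
$$g(\xi)=\operatorname{Re}\sum_{m,n}\alpha_{mn}\prod_{i\text{ candidate}}(1+\iota mu_i\xi_i)\prod_{i\text{ helper}}(1+\iota nu_i\xi_i).$$
The two products together have modulus at most $e^{t^2/2}$. Thus $|g|\le1$ if $C_0$ is large enough.

If $T$ has $a\le t$ candidates and $h\le t$ helpers, the Fourier coefficient of $g$ at $T$ is $w_{a,h}\prod_{i\in T}u_i$. In particular, $g$ has mean zero. Draw $\xi$ with density $1+g$ relative to the uniform law, and set $R_i=b\xi_i/u_i$. □

Given $D$, draw an independent vector $R^{c,j}$ of this kind for every cluster $c$ and every outsider $j$ of $c$. Define the symmetric *layer*
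$$W^c_{ij}=\begin{cases}1&\text{if }i,j\in U_c,\\R^{c,j}_i&\text{if }i\in U_c,\ j\notin U_c,\\0&\text{if }i,j\notin U_c.\end{cases}$$
Combine the layers by
$$W_e=1-\prod_c(1-W^c_e).\tag{1}$$
Let $\overline W_e$ be $W_e$ clipped to the interval $[-(\frac12-\epsilon),1]$. Given $W$, draw the bits $A_e$ independently with
$$\Pr(A_e=1\mid W)=\tfrac12-\epsilon+2\epsilon\overline W_e.\tag{2}$$

Let $\nu_\sigma$ be the resulting law of $A$. By construction, $A$ depends on $\sigma$ only through $D$. In Steps 2–5, we fix a map $\sigma$ with equal clusters.

**Step 2: Clipping is rare.** Let $\mathcal G$ be the event that every $L_i$ is at most $\log^2d$ and every $B_c$ is at most $B:=8K(1+\lambda)^3+\log^6d$. We claim that $\Pr(\mathcal G^c)=d^{-\omega(1)}$.

The variable $L_i-1$ is binomial with mean at most $\log d$, so the first condition follows from the Chernoff bound. The variable $B_c$ is a sum of terms $\mathbf 1\{i\in U_c\}L_i^2$ that are independent over $i$. Its mean is at most
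$$4(K+\eta d)(1+\lambda)^2=4K(1+\lambda)^3.$$
Truncate the terms at $\log^4d$. A sum of independent variables in $[0,b]$ exceeds twice its mean by $x$ with probability at most $e^{-x/b}$. Taking $x=\log^6d$ and a union bound proves the claim.

On $\mathcal G$, we have $|R_i^{c,j}|\le\delta/L_i$, where
$$\delta=C_0(\eta B^r)^{1/t},\qquad\eta B^r\le C\theta+o(1).$$
If some $U_c$ contains both ends of $e$, then $W_e=1$. Otherwise $\sum_c|W^c_e|\le2\delta$, so $|W_e|\le e^{2\delta}-1$. For small $\theta_0$, no clipping therefore occurs on $\mathcal G$.

**Step 3: Cancellation in one layer.** Let $\mathcal S$ be the family of nonempty sets of at most $t$ cross pairs. For $S\in\mathcal S$, put $m_c(S)=\mathbb E\prod_{e\in S}W^c_e$, and put $m_c(\emptyset)=1$.

Condition on $D$. The expectation of this product is zero if two outsiders of $c$ are adjacent in $S$. Otherwise, by Lemma 2, it equals
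$$\prod_{j\text{ an outsider of }c\text{ in }S}\frac{\eta}{1-\eta}\,\psi_{h(j)},\tag{3}$$
where $h(j)$ counts the helpers of $c$ adjacent to $j$ in $S$.

This expression depends only on the roles in cluster $c$. The layers are independent given $D$, and the roles in different clusters are independent. Consequently, for any sets $S_c\in\mathcal S\cup\{\emptyset\}$,
$$\mathbb E\prod_c\prod_{e\in S_c}W^c_e=\prod_cm_c(S_c).\tag{4}$$

Let $F$ be the set of vertices of $S$ outside the true cluster $c$. The other vertices are candidates. Averaging (3) over the roles in $F$ gives
$$m_c(S)=\eta^{|F|}\,\Phi(S[F]).$$
Here $S[F]$ is the induced graph on $F$, which may have isolated vertices. The quantity $\Phi(G)$ is a sum over all assignments of roles to the vertices of $G$ with no two adjacent outsiders. Each assignment contributes a product of weights: $\frac14$ for a candidate, $\frac34$ for a helper, and $\psi_{h(j)}$ for an outsider $j$.

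The function $\Phi$ is multiplicative over connected components, and $|\Phi(G)|\le2^{|V(G)|}$. An outsider with one or two neighbors has average weight, respectively,
$$\phi_1=\frac{\psi_0+3\psi_1}{4}=-\frac12,\qquad\phi_2=\frac{\psi_0+6\psi_1+9\psi_2}{16}=-\frac13.$$
There are four connected graphs on at most three vertices, and $\Phi$ vanishes on each:
$$\begin{aligned}
\Phi(\text{vertex})&=1+\psi_0=0,\\
\Phi(\text{edge})&=1+2\phi_1=0,\\
\Phi(\text{two-edge path})&=\tfrac14(1+\psi_0)^2+\tfrac34(1+\psi_1)^2+\phi_2=0,\\
\Phi(\text{triangle})&=1+3\phi_2=0.
\end{aligned}$$
The three terms for the path correspond to the three roles of its middle vertex.

Thus $m_c(S)\ne0$ requires $|F|\ge4$ and at least three edges inside $F$. Since $S$ consists of cross pairs, it then has at most $t-3$ vertices in cluster $c$.

Define $P(S)=\sum_c|m_c(S)|$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^{\mathcal S}$. If $t=2$, then $P=0$.

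Suppose that $r\ge2$. Write $P=P'+P''$, where $P'(S)$ sums over the clusters disjoint from $S$, and $P''(S)$ sums over the at most $2t$ clusters that meet $S$. Counting sets by $f=|F|$, and applying Cauchy–Schwarz to $P''$, gives
$$\|P'\|^2\le C\Delta^2\sum_{f=4}^{2t}d^f\eta^{2f},\qquad\|P''\|^2\le C\Delta K^{t-3}\sum_{f=4}^{2t}d^f\eta^{2f}.$$
We have $d\eta^2=\lambda^2K/\Delta\le\theta\le1$, so the terms with $f=4$ dominate. Using $r\ge2$,
$$\|P\|^2\le C\lambda^8\left(\frac{K^4}{\Delta^2}+\frac{K^{2r+1}}{\Delta^3}\right)\le C\lambda^8(\kappa^2+\kappa^3)\le C\theta^2.\tag{5}$$

**Step 4: Combining the layers.** For functions on $\mathcal S$, define
$$(P_1*P_2)(S)=\sum_{S_1\cup S_2=S}P_1(S_1)P_2(S_2).$$
The sum has at most $3^t$ terms. By Cauchy–Schwarz, $\|P_1*P_2\|\le3^{t/2}\|P_1\|\|P_2\|$.

Expand (1) and apply (4). This gives
$$\Big|\mathbb E\prod_{e\in S}W_e\Big|\le\sum_{(S_c):\,\bigcup_cS_c=S}\ \prod_c|m_c(S_c)|\le\sum_{n\ge1}P^{*n}(S).$$
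Whenever $\|P\|\le3^{-t/2}/2$, summing a geometric series yields
$$\sum_{S\in\mathcal S}\Big(\mathbb E\prod_{e\in S}W_e\Big)^2\le4\|P\|^2.\tag{6}$$
By (5), this applies when $\theta_0$ is small.

**Step 5: Exact independence.** We first bound the effect of clipping. For every $D$ and every $S'\in\mathcal S$,
$$\Big|\mathbb E\Big[\prod_{e\in S'}(1-W^c_e)\,\Big|\,D\Big]\Big|\le1+2^{t+1}\eta.$$
Indeed, the product is zero if an edge of $S'$ lies inside $U_c$. Otherwise, expand it; by (3), each nonconstant term has conditional mean at most $2\eta$ in absolute value.

Multiplying over $c$ and expanding $\prod_{e\in S}W_e$ in the variables $1-W_e$, we obtain
$$\Big|\mathbb E\Big[\prod_{e\in S}W_e\,\Big|\,D\Big]\Big|\le2^t\exp(2^{t+1}\lambda)\le d^{C}.$$
By Step 2, clipping changes each moment in (6) by $d^{-\omega(1)}$. There are at most $d^{2t}$ such moments.

If $e$ lies inside a true cluster, then $W_e=1$, and so $\mathbb E\chi_S=0$ for every $S$ containing $e$. For $S\in\mathcal S$, equation (2) shows that $\mathbb E\chi_S$ is a bounded multiple of $\mathbb E\prod_{e\in S}\overline W_e$. Lemma 1, together with (5) and (6), now gives a $t$-wise comparator $\mu_\sigma$ with
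$$\mu_\sigma\ge\frac{\nu_\sigma}{1+C\theta+o(1)}.\tag{7}$$

**Step 6: Grading errors under $\nu_\sigma$.** Fix cluster grades $z$ with $\lfloor\Delta/2\rfloor$ ones. Temporarily let the values $\sigma(i)$ be independent and uniform.

The likelihood of the roles of $i$ is the same for every choice of $\sigma(i)$ among the clusters in which $i$ is a candidate, and it is zero for all other choices. Given $(D,A)$, the grades $y_i$ are therefore independent. Their means $\pi_i$ are the averages of $z_c$ over the clusters in which $i$ is a candidate. Unconditionally, the $\pi_i$ are independent and identically distributed.

Fix $\tau\ge0$. Consider sequential tests of one grade with prior $\pi$. Let $v(\pi)$ be the infimum of the error probability plus $\tau$ times the expected number of peer-grades used. Then
$$0\le v(\pi)\le\min(\pi,1-\pi),\qquad v(\pi)\le\tau+\mathbb E\,v(\pi'),$$
where $\pi'$ is the posterior after one peer-grade. The function $v$ is concave, and hence continuous at $\frac12$.

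Condition on $(D,A)$ and on the algorithm's internal randomness. We may assume that exactly $kd$ peer-grades are collected, since extra ones can be ignored. After $n$ of them, the posterior is still a product law, with means $\pi_i^{(n)}$. The process
$$\sum_iv(\pi_i^{(n)})+\tau n$$
is a submartingale with increments bounded by $1+\tau$. Given the final transcript, the grading errors are independent and have probabilities at least $v(\pi_i^{(kd)})$.

Apply Hoeffding's inequality to $\sum_iv(\pi_i)$, Azuma's inequality to the submartingale, and Hoeffding's inequality to the errors. For each fixed $\zeta>0$, the mis-graded fraction is at least $\mathbb Ev(\pi_1)-\tau k-\zeta$, except with probability $e^{-\Omega(d)}$.

Now condition on all clusters having size $K$. Since $K\to\infty$, this event has probability
$$\frac{d!}{(K!)^\Delta\Delta^d}\ge(e\sqrt K)^{-\Delta}=e^{-o(d)}.$$
The exceptional probability remains $o(1)$ after conditioning. Hence, for a uniformly random $\sigma$ with equal clusters and $A\sim\nu_\sigma$, the expected mis-graded fraction is at least
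$$\mathbb Ev(\pi_1)-\tau k-o(1).\tag{8}$$

Finally, $v(\frac12)=\inf_x(e^*(x)+\tau x)$. For any $x_0>0$, we may choose $-\tau$ to be a subgradient of $e^*$ at $x_0$. Then
$$v(\tfrac12)=e^*(x_0)+\tau x_0.\tag{9}$$

**Step 7: Choice of parameters.** For part (b), we have $\kappa\to0$. Let $\lambda\to\infty$ slowly enough that $\theta\to0$ and $\lambda\le\log d$. Then $\pi_1\to\frac12$ in probability. With $x_0=k$, the bound (8) equals $e^*(k)-o(1)$. By (7), the same bound holds for the comparators $\mu_\sigma$.

For part (a), choose a constant $\lambda>0$ with $\lambda(1+\lambda)^{3r}M^{r+1}\le\theta_0$. With probability tending to $\frac\lambda8e^{-\lambda/4}$, a submission is a candidate in exactly two clusters, and these have opposite grades. Thus, for large $d$,
$$\Pr(\pi_1=\tfrac12)\ge\beta:=\tfrac{\lambda}{16}e^{-\lambda/4}.$$
Take $x_0=k/\beta$. By (9), the bound (8) is at least $\beta e^*(k/\beta)-o(1)$. Passing to $\mu_\sigma$ loses only a constant factor, by (7). This proves (a) for even $t$.

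For $t=2r+1$, start from the $2r$-wise comparator $\mu_\sigma$ just constructed. Let $\rho=(\frac12-\epsilon)/(\frac12+\epsilon)$. Given $A\sim\mu_\sigma$, draw independent bits $A'_e$ with means $p_e-\rho(A_e-p_e)$, which lie in $[0,1]$. Their law $\mu'_\sigma$ satisfies
$$\mathbb E_{\mu'_\sigma}\chi_S=(-\rho)^{|S|}\,\mathbb E_{\mu_\sigma}\chi_S.$$
Since $t$ is odd, the mixture $(\rho^t\mu_\sigma+\mu'_\sigma)/(1+\rho^t)$ is a $t$-wise comparator. It dominates a constant multiple of $\mu_\sigma$, so (a) follows.

In each case the bound holds on average over $\sigma$, and hence for some $\sigma$. □

### PROOF OF THEOREM 2.

We first show that the true clustering has high weight. We then show that this is enough to grade accurately.

The list $\mathcal L_i(s)$ depends only on the values of $s$ at earlier times. The factor of $Q$ belonging to $i$ sums to at most one over the choices of $s(i)$. Therefore $\sum_sQ(s)\le1$.

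Take $s=\sigma$, and suppose that cluster $c$ has $n$ members earlier than $i$. For $n\ge1$, wrongly including or excluding $c$ requires at least $n/2$ errors among $n$ comparisons. The $2r$-th central moment of the number of errors is the same as under mutual independence, so it is at most $Cn^r$. By Markov's inequality, the list is wrong about $c$ with probability at most
$$\frac{C}{(n+1)(n+2)\cdots(n+r)}.\tag{10}$$
After increasing $C$, this also holds for $n=0$.

Suppose that $c\ne\sigma(i)$ has size $m\ge K$. Given $x_i=x$, the number $n$ is $\mathrm{Binomial}(m,x)$, and
$$\mathbb E\frac1{(n+1)\cdots(n+r)}\le\frac1{(m+1)\cdots(m+r)\,x^r}\le\frac1{(Kx)^r}.$$
Hence the number $N_i$ of false clusters on the list satisfies $\mathbb E[N_i\mid x_i=x]\le C/(\kappa x^r)$. By Jensen's inequality and the bound $\log(1+u)\le2r\,u^{1/(2r)}$,
$$\mathbb E\log(1+N_i)\le\int_0^1\log\Big(1+\frac{C}{\kappa x^r}\Big)dx\le C\kappa^{-1/(2r)}.$$

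For the true cluster of $i$, of size $m\ge K$, the number $n$ is uniform on $\{0,\dots,m-1\}$. By (10), this cluster is missing from the list with probability at most $C(\log K)/K$.

The negative logarithm of the factor belonging to $i$ is at most $2/K+\log(1+N_i)$ when the true cluster is listed. Otherwise it equals $\log(K\Delta)$, which is at most $(r+1)\log K$ because $\kappa\ge1$. Therefore
$$\frac1d\,\mathbb E\log\frac1{Q(\sigma)}\le C\left(\kappa^{-1/(2r)}+\frac{\log^2K}K\right).\tag{11}$$

Now condition on $A$ and the times, and argue as in [2]. Let $b=2\sqrt{q(1-q)}<1$. Let $H(s,w)$ be the Hamming distance between $w\circ s$ and $y$. The peer-grades are independent, so
$$\mathbb E\sqrt{\ell(w\circ s)/\ell(y)}=b^{H(s,w)}.$$
Let $\widehat H$ be the number of errors of the algorithm. Its maximizer scores at least as well as $(\sigma,z)$, which implies
$$b^{-\widehat H}\le\sum_{s,w}b^{-H(s,w)}\,\frac{Q(s)}{Q(\sigma)}\sqrt{\frac{\ell(w\circ s)}{\ell(y)}}.$$
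The right side has conditional expectation at most $2^\Delta/Q(\sigma)$. Jensen's inequality gives
$$\log(1/b)\,\mathbb E\widehat H\le\Delta\log2+\mathbb E\log\frac1{Q(\sigma)}.$$
Since $\Delta/d\le1/K$, the theorem follows from (11). □

### PROOF OF THEOREM 3.

We hide the true clustering among independent copies. Let $N=\lceil\log d\rceil$, and let $\sigma_1=\sigma,\sigma_2,\dots,\sigma_N$ be independent uniform maps. Let $I^l_e$ indicate that $\sigma_l$ places both ends of $e$ in one cluster. Define
$$W_e=1-(1-1/\Delta)^{1-N}\prod_{l=1}^N(1-I^l_e).$$
Each $W_e$ equals $1$ or $-o(1)$, so no clipping is needed. Draw $A$ by (2), and call its law given $\sigma$ again $\nu_\sigma$. The construction is symmetric in the $N$ maps.

Fix $\sigma$. Inside its clusters, $W_e=1$. On cross pairs, $W$ has the form (1), with the independent layers
$$W^l_e=\frac{\Delta I^l_e-1}{\Delta-1},\qquad l=2,\dots,N.$$
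The moment $m_l(S)=\mathbb E\prod_{e\in S}W^l_e$ is multiplicative over components. It vanishes if $S$ has a vertex of degree one. In particular, $P=\sum_l|m_l|$ is zero when $t=2$.

For a connected $S$ on $f$ vertices, expanding the product gives $|m_l(S)|\le C\Delta^{1-f}$. A nonzero moment requires every component to have at least three vertices. Thus $|m_l(S)|\le C\Delta^{-2f/3}$ for every $S$ on $f$ vertices. When $\Delta\ge d^{3/4+a}$,
$$\|P\|^2\le CN^2\sum_{f=3}^{2t}(d\Delta^{-4/3})^f=o(1).$$
In both cases, (6) and Lemma 1 give a $t$-wise comparator $\mu_\sigma\ge(1-o(1))\nu_\sigma$. It suffices to prove the error bound under $\nu_\sigma$.

Write the grades as $\pm1$, and suppose that the method forms at most $m=o(d)$ groups $G$. It grades at most $\frac d2+\frac12\sum_G|\sum_{i\in G}y_i|$ submissions correctly. The cluster grades are independent of $A$ and of the maps. Averaging over these grades gives
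$$\mathbb E_z\Big|\sum_{i\in G}y_i\Big|\le\Big(\sum_{i,j\in G}\mathbf 1\{\sigma_1(i)=\sigma_1(j)\}\Big)^{1/2}.$$

Let $h=\max_e\sum_lI^l_e$. By symmetry, we may replace $\sigma_1$ by $\sigma_l$ and average over $l$. Concavity of the square root then gives
$$\mathbb E\sum_G\Big|\sum_{i\in G}y_i\Big|\le\mathbb E\sum_G\sqrt{|G|+|G|^2h/N}\le\sqrt{md}+d\,\mathbb E\sqrt{h/N}.$$
Always $h\le N$, and $\Pr(h\ge n)\le d^2(N/\Delta)^n=o(1)$ for a large constant $n$. The right side is therefore $o(d)$. □
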